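# Paying for Learning: The Worst-Case Cost of Strongly Convex Federated Learning with Edge Provisioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Training over a cloud-edge network costs money whenever a resource is used, kept on, or switched on. We study the least expected cost that guarantees relative accuracy $\varepsilon$, over all randomized first-order training and provisioning policies. Losses are smooth and convex with a quadratic regularizer, and cost is measured in the worst case over losses and dimension. The data placement is given, and prices are fixed during a job. We assume that no edge dominates the total smoothness, that every resource serves losses whose total smoothness is at least the regularization, and that $\varepsilon\le1/\kappa\le1/4$, where $\kappa$ is the condition number. We give a formula for the optimal cost that is tight up to a constant whenever each device depends on a bounded number of resources. For arbitrary networks, a single algorithm that is told neither the network nor the prices in advance is within a factor $O(\sqrt{\log\kappa})$ of the optimum.**

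## I. Introduction

A provider that runs federated learning over a cloud-edge network pays for computation and traffic, for keeping edges running, and for starting them. Jin *et al.* [1] sought the smallest such bill that still guarantees convergence. They fix one training method, in which every active edge joins every aggregation, and use predicted prices to compete with the best plan for that method. This leaves open what convergence must cost when the training method can also be chosen. There are three obstacles.

First, the number of times an edge is consulted does not determine its cost. An algorithm might pack that edge's work into a few bursts, and so need both few activations and little uptime. Lower bounds on gradients or rounds do not exclude this.

Second, resources are shared. With $n$ equally smooth devices, sampling $\sqrt n$ of them per round is optimal for both gradients and rounds [4]. But it wakes an edge that hosts $\sqrt n$ devices in a constant fraction of the rounds. We will see that a fraction $O(n^{-1/4})$ suffices.

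Third, the best compromise among resources could depend on prices that are unknown when training starts.

Optimization theory gives tight bounds on rounds [2] and gradients [3]–[6], and separates the gradient counts of different summands [7]–[9]. It does not charge for uptime or activation. Provisioning algorithms [1], [17], [18] do charge for them, but take the training method or workload as given.

In this paper, we model a network as any family of resources, each needed by some set of devices. Under the assumptions summarized in the abstract and stated in Section IV, we prove three results.

- **A lower bound for all policies.** The worst-case cost is at least a constant times the explicit quantity $\Phi$ in (1). The bound allows adaptive sampling, arbitrarily many local updates, and knowledge of all prices.
- **A matching algorithm.** If each device depends on at most $D$ resources, cost $O(\sqrt D\,\Phi)$ is attainable. For a device–edge–carrier–cloud network, $D=4$.
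- **One schedule for all networks.** A single sampling rule contacts every non-negligible subset of devices, in expectation, at most $O(\sqrt{\log\kappa})$ times as often as the worst case requires for that subset alone.

To our knowledge, these are the first tight oracle bounds that include activation and uptime, and the first near-optimal guarantee for all subsets at once.

## II. System Model and Problem Formulation

### A. System Settings and Models

**Federated Learning:** Device $i\in\{1,\dots,n\}$ has a convex loss $F_i:\mathbb R^d\to\mathbb R$ with $L_i$-Lipschitz gradient, where $L_i>0$. The objective is
$$F(w)=\sum_iF_i(w)+\frac\gamma2\|w\|^2,\qquad\gamma>0,$$
with minimizer $w^*$ and minimum $F^*$. Strongly convex local losses, as in [1], take this form after their quadratic parts are collected. Write $L(T)=\sum_{i\in T}L_i$, $L=\sum_iL_i$, and $\kappa=L/\gamma$.

**Cloud-Edge Networks:** The data placement partitions the devices among edges. Training proceeds in rounds. Within a round, each edge may query values and gradients of its own devices' losses, successively and at arbitrary points. A query may depend on all earlier rounds and on that edge's answers in the current round.

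**Resources:** Resource $r$ is needed by a nonempty set $T_r$ of devices. It is *used* in a round if some device in $T_r$ is queried. Examples are an edge server, a wide-area link, a carrier gateway, and the cloud aggregator. The sets may overlap arbitrarily. The *depth* $D$ is the largest number of them that contain one device.

**Cost of Provisioning:** All resources start off, and a resource must be on in each round in which it is used. Its nonnegative prices are listed in Table I. The price of a use does not depend on message length.

TABLE I: Prices of Resource $r$

| Price | Charged for |
|---|---|
| $b_r$ | each round in which it is used |
| $o_r$ | each round in which it is on |
| $s_r$ | each change from off to on |

### B. Problem Formulation

**Benchmark:** A *policy* chooses queries, on/off states, and an output $\widehat w$, possibly at random. It is *$\varepsilon$-accurate* if
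$$E[F(\widehat w)]-F^*\le\varepsilon\,(F(0)-F^*)$$
in every dimension and for all losses as above. Its number of queries must be bounded by some number independent of $d$, however large. This prevents an edge from learning its entire loss function and uploading it.

Let $\mathrm{OPT}$ be the infimum of the worst-case expected cost over all $\varepsilon$-accurate policies. These policies may know the network, the prices, $\gamma$, and every $L_i$.

**Algorithmic Goal:** Define
$$u(T)=\sqrt{\max\{L(T),\gamma\}/L},\qquad u_r=u(T_r).$$
We will compare both $\mathrm{OPT}$ and our own cost with
$$\Phi=\sum_rs_r+\sqrt\kappa\,\ln\frac1\varepsilon\,\sum_r\Big((b_r+o_r)u_r+\min\{s_ru_r,\ o_r\}\Big).\tag{1}$$

## III. Algorithm Design

Algorithm 1 trains the model and never looks at prices. Algorithm 2 switches resources using only prices that have already been paid.

### A. Multi-Level Training Algorithm

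Let $K=\lfloor\log_2\sqrt\kappa\rfloor$. The *level* of a set $T$ is $k(T)=\lfloor\log_2(1/u(T))\rfloor$. Each device has a set $\mathcal K_i\subseteq\{0,\dots,K\}$ that contains $0$ and $K$. Put $h=\max_i|\mathcal K_i|$. We use two choices:

- *Tailored:* $\mathcal K_i=\{0,K\}\cup\{k(T_r):i\in T_r\}$, so $h\le D+2$.
- *Universal:* $\mathcal K_i=\{0,\dots,K\}$, so $h=O(\log\kappa)$.

For device $i$, the index $k$ ranges over $\mathcal K_i$, and $k^+$ denotes the next element of $\mathcal K_i$. Set
$$a=\frac1{7\sqrt{h\kappa}},\qquad \beta_{i,k}=\frac{(1+a)2^{-k}-a}{|\mathcal K_i|},\qquad R=\left\lceil\frac{\ln((\kappa+1)/\varepsilon)}{\ln(1+a)}\right\rceil .$$
For $k<K$, define a sampled gradient difference
$$\mathsf S_{i,k}(x,x')=\frac{\xi}{\pi_{i,k}}\big(\nabla F_i(x)-\nabla F_i(x')\big),\qquad \pi_{i,k}=\min\Big\{1,\frac{L_i}L2^{k+k^+}\Big\}.$$
Each call draws a fresh $\xi\sim\mathrm{Bernoulli}(\pi_{i,k})$, and queries the device only if $\xi=1$.

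The cloud keeps an *anchor* $x_{i,k}$ at each level. For $0<k<K$, it also keeps an estimate $m_{i,k}$ of $\nabla F_i(x_{i,k})-\nabla F_i(x_{i,k^+})$. At the top level, $m_{i,K}=\nabla F_i(x_{i,K})$ exactly.

**Algorithm 1: Multi-Level Training**

In round $0$, query every device at $0$. Set $z_0=0$, all $x_{i,k}=0$, $m_{i,k}=0$ for $0<k<K$, $m_{i,K}=\nabla F_i(0)$, and $g_0=\sum_i\nabla F_i(0)$. In rounds $t=1,\dots,R$:

1. Compute
$$\tilde z=\frac{z_{t-1}-ag_{t-1}/\gamma}{1+a},\qquad w_i=\frac{a\tilde z+\sum_k\beta_{i,k}x_{i,k}}{a+\sum_k\beta_{i,k}}.$$
2. Draw a fresh $J_t\in\{0,\dots,K\}$ with $\Pr[J_t\ge k]=2^{-k}$. Let $\chi_k=2^k\mathbf 1[J_t\ge k]$.
3. Omitting calls with $\chi_k=0$, compute
$$g_t=\sum_i\Big[\mathsf S_{i,0}(w_i,x_{i,0^+})+m_{i,K}+\sum_{0<k<K}\big((1-\chi_k)m_{i,k}+\chi_k\mathsf S_{i,k}(x_{i,k},x_{i,k^+})\big)\Big].$$
4. Set $z_t=(z_{t-1}-ag_t/\gamma)/(1+a)$.
5. Set $x_{i,k}\leftarrow w_i$ for all $i$ and $k\le J_t$. Then, for $0<k\le J_t$, refresh $m_{i,k}$: use $\mathsf S_{i,k}(x_{i,k},x_{i,k^+})$ if $k<K$, and $\nabla F_i(w_i)$ if $k=K$.

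Output $z_R$.

All query points of a round are known before any answer arrives, so one exchange suffices. With universal levels, a typical round touches only a few devices, and large batches occur rarely.

The stored estimates are reused over many rounds, so the iterates become correlated with their errors. The multiplier $1-\chi_k$ has mean zero, which removes the resulting bias.

### B. Provisioning Algorithm

**Algorithm 2: Timeouts**

Switch a resource on when it is needed. Switch it off rather than leave it idle for more than $\lfloor s_r/o_r\rfloor$ consecutive rounds. If $o_r=0$, leave it on.

This is the classical rent-or-buy rule [16]. Every resource is used in round $0$, so both prices have been observed before the rule needs them.

## IV. Performance Analysis

Let $\mathrm{ALG}$ be the worst-case expected cost of Algorithms 1 and 2. We prove
$$\mathrm{OPT}\ \le\ \mathrm{ALG}\ \le\ O(\sqrt h)\,\Phi\ \le\ O(\sqrt h)\,\mathrm{OPT}.$$
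All hidden constants are absolute, and we have not optimized them.

**Assumption 1:** $\varepsilon\le1/\kappa\le1/4$.

**Assumption 2:** The devices of any one edge have total smoothness at most $2L/3$.

**Assumption 3:** $L(T_r)\ge\gamma$ for every resource.

Some form of Assumption 2 is necessary, since an edge that holds all the data can train alone in one round.

**Lemma 1.** *Under Assumption 1, Algorithm 1 is $\varepsilon$-accurate, and $R=O(\sqrt{h\kappa}\ln(1/\varepsilon))$.*

*Proof.* See Appendix A. □

**Lemma 2.** *Under Assumption 1, let $T$ be any set with $k(T)\in\mathcal K_i$ for all $i\in T$. In each round $t\ge1$, Algorithm 1 queries a device of $T$ with probability at most $6u(T)$.*

*Proof.* See Appendix B. □

**Lemma 3.** *Under Assumptions 1–3, for every bound on the number of queries there is a distribution over losses on which every $\varepsilon$-accurate policy obeying that bound has expected cost $\Omega(\Phi)$. If also $\varepsilon\le10^{-6}$ and all $L(T_r)\ge400\gamma$, there is one that forces cost $\Omega(\Phi-\sum_rs_r)$ from any initial on/off state.*

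*Proof.* See Appendix C. □

The hard instance makes the policy consult $T_r$ repeatedly. Between two useful consultations it inserts a *delay line* that takes about $1/u_r$ rounds to cross. The resource must either idle through the delay or be restarted. The coordinates of the delay line are scaled so that inserting it reduces the number of required consultations by only a constant factor.

**Theorem 1.** *Under Assumptions 1–3, for every network and all prices:*

1. *With tailored levels, $\Omega(\Phi)\le\mathrm{OPT}\le\mathrm{ALG}\le O(\sqrt D)\,\Phi$. In particular, $\mathrm{OPT}=\Theta(\Phi)$ for bounded depth.*
2. *With universal levels, $\mathrm{ALG}\le O(\sqrt{\log\kappa})\,\mathrm{OPT}$. In this case Algorithm 1 depends only on $\gamma$, $\varepsilon$, and the $L_i$.*

The guarantee extends to a sequence of epochs with one training job each. Resources keep their on/off states between epochs. The prices $s_r$ are fixed, while the losses, placements, sets $T_r$, and other prices may change arbitrarily from one epoch to the next.

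**Theorem 2.** *Suppose every epoch satisfies Assumptions 1 and 2, $\varepsilon\le10^{-6}$, and $L(T_r)\ge400\gamma$ for all $r$. Let $h$ be its largest value over the epochs. The expected total cost of Algorithms 1 and 2 is at most $O(\sqrt h)$ times the worst-case expected total cost of any policy that is accurate in every epoch. This holds even if that policy knows all future networks and prices.*

*Proof of Theorems 1 and 2.* See Appendix D. □

## V. Case Study

We report no experiments. Instead, we evaluate Theorem 1 in three settings, each under Assumptions 1–3.

**Identical Edges:** Take $m\ge2$ edges as the resources, each with smoothness $L/m$ and prices $b,o,s$. Then
$$\mathrm{OPT}=\Theta\Big(ms+\ln\frac1\varepsilon\Big[(b+o)\sqrt{m\kappa}+\min\{s\sqrt{m\kappa},\ om\sqrt\kappa\}\Big]\Big).$$
The two terms in the minimum correspond to waking an edge for each use and to leaving it on. They cross at $s/o=\sqrt m$, and no intermediate policy gains more than a constant.

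In particular, no policy can guarantee both $o(\sqrt{m\kappa}\ln\frac1\varepsilon)$ activations and $o(m\sqrt\kappa\ln\frac1\varepsilon)$ edge-rounds of uptime. To see this, set $b=0$, $s=1$, and $o=1/\sqrt m$.

**Multi-Carrier Networks:** Take one resource for each device's computation, each edge, each carrier, and the cloud. Then $D=4$, and one sampling rule is optimal up to a constant for all prices. Algorithm 1 runs no local solver, whereas the benchmark may run any. For worst-case losses and a given placement, neither tuning the local accuracy nor predicting prices can therefore gain more than a constant.

Partial participation can gain more. Lemma 3, applied to the cloud alone, gives $\Omega(\sqrt\kappa\ln\frac1\varepsilon)$ rounds. A method that contacts all of $m$ identical edges in every round thus makes $\Omega(\sqrt m)$ times more contacts than necessary.

**Stragglers:** Suppose a round lasts $\max_i\tau_i$, taken over the queried devices. This is a sum of use prices for the nested sets $\{i:\tau_i>x\}$. The optimal training time is therefore
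$$\ln\frac1\varepsilon\int_0^\infty\sqrt{L(\{i:\tau_i>x\})/\gamma}\ dx$$
up to a factor $O(\sqrt{\log\kappa})$. Universal levels achieve this without knowing any $\tau_i$.

## VI. Related Work

**Oracle Lower Bounds:** Arjevani and Shamir [2] bound the number of rounds by splitting Nesterov's chain [19] between two machines. Woodworth and Srebro [3], the closest lower bound to ours, determine the total number of component queries. Wang and Zhang [6] allow unequal smoothness, and Woodworth *et al.* [11] study fixed dependency graphs. We take the alternating chain from [2], and direct sums, random rotations, and flattened links from [3].

These works cover the counts of rounds and total queries in (1). They do not force the useful queries to a resource to be far apart in time, which is what prices its uptime.

**Optimal Training Methods:** Accelerated variance reduction is optimal for total gradients [4], [5], and can also be made optimal for communication [10]. Sliding separates the gradient counts of two summands [7], or of $n$ summands with a factor $6^n$ [8]. Zhang and Jaillet [9] update blocks at different deterministic rates for nonsmooth problems.

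Algorithm 1 combines several known ideas: momentum toward anchors [4], separate query points per component [5], random refreshes [12], nested anchors [13], randomized telescoping [14], and optimistic steps [15]. The earlier analyses do not bound how often each group of devices is contacted.

**Online Provisioning:** Lin *et al.* [17] and Albers and Quedenfeld [18] switch servers to follow a given workload. Jin *et al.* [1] also choose the local accuracy and the data placement. Their competitive ratio depends on the ratio of the largest to the smallest cost within an epoch.

Our benchmark ranges over all first-order training methods, and our ratio does not depend on prices. Unlike [1], we do not optimize the placement.

## VII. Conclusion

Under Assumptions 1–3, formula (1) gives the worst-case cost of smooth, strongly convex federated learning with provisioning. It is tight up to a constant for bounded depth, and up to $O(\sqrt{\log\kappa})$ for every network. We do not know whether the latter factor is necessary. We also leave open randomized data placement, losses known to be similar, and prices that change within a job.

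## Appendix

### A. Proof of Lemma 1

In round $t$, anchors refer to their values before Step 5. Define
$$B_{i,k}=F_i(x_{i,k})-F_i(w_i)-\langle\nabla F_i(w_i),x_{i,k}-w_i\rangle,\qquad \mathcal B_t=E\sum_{i,k}2^{-k}B_{i,k},$$
and $G_t=\sum_i\nabla F_i(w_i)$. Put $\mathcal B_0=0$ and $G_0=g_0$. Convexity and smoothness imply [19, Theorem 2.1.5]
$$\|\nabla F_i(x_{i,k})-\nabla F_i(w_i)\|^2\le2L_iB_{i,k}.\tag{2}$$

**The estimator.** Let $\Delta_{i,0}=\nabla F_i(w_i)-\nabla F_i(x_{i,0^+})$. For $0<k<K$, let $\Delta_{i,k}=\nabla F_i(x_{i,k})-\nabla F_i(x_{i,k^+})$. Since $E\chi_k=1$, these differences telescope, and $E[g_t\mid\text{earlier rounds}]=G_t$.

Whenever anchor $k$ or $k^+$ changes, $m_{i,k}$ is refreshed. So for $0<k<K$, it is either its exact initial value or a sample of the current $\Delta_{i,k}$. Hence $g_t-G_t$ is a sum of errors of distinct calls to $\mathsf S$, with coefficients $1$, $1-\chi_k$, or $\chi_k$.

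Condition on the whole sequence $(J_t)$. This fixes the coefficients and determines which calls appear. Each error has mean zero given all earlier coins, so the errors are orthogonal. A call that estimates $\Delta_{i,k}$ has conditional variance
$$\frac{1-\pi_{i,k}}{\pi_{i,k}}\|\Delta_{i,k}\|^2\le\frac{L}{L_i}2^{-k-k^+}\|\Delta_{i,k}\|^2.$$

The vector $\Delta_{i,k}$ is independent of $J_t$ and of later draws, and $E[(1-\chi_k)^2+\chi_k^2]\le2^{k+1}$. By (2), $\|\Delta_{i,k}\|^2\le4L_i(B_{i,k}+B_{i,k^+})$. Therefore
$$E\|g_t-G_t\|^2\le8L\,E\sum_i\sum_{k<K}2^{-k^+}(B_{i,k}+B_{i,k^+})\le12L\mathcal B_t.$$

The anchor $x_{i,0}$ is the previous value of $w_i$. Cauchy–Schwarz and (2) thus give $E\|G_t-G_{t-1}\|^2\le2L\mathcal B_t$. By unbiasedness,
$$E\|g_t-g_{t-1}\|^2=E\|g_t-G_t\|^2+E\|G_t-g_{t-1}\|^2\le16L\mathcal B_t+24L\mathcal B_{t-1}.\tag{3}$$

**The anchors.** Let $\varphi_i(x)=F_i(x)-F_i(w^*)-\langle\nabla F_i(w^*),x-w^*\rangle\ge0$. Let $P_{i,t}$ be the average of $\varphi_i$ over the anchors of $i$ after round $t$. Anchor $k$ is replaced with probability $2^{-k}$. Conditional on earlier rounds,
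$$\begin{aligned}(1+a)E[P_{i,t}]-P_{i,t-1}&=a\varphi_i(w_i)+\sum_k\beta_{i,k}\big(\varphi_i(w_i)-\varphi_i(x_{i,k})\big)\\&=a\varphi_i(w_i)+a\langle\nabla\varphi_i(w_i),\tilde z-w_i\rangle-\sum_k\beta_{i,k}B_{i,k}\\&\le a\langle\nabla\varphi_i(w_i),\tilde z-w^*\rangle-\frac1{2h}\sum_k2^{-k}B_{i,k}.\end{aligned}\tag{4}$$
The second line uses $\sum_k\beta_{i,k}(w_i-x_{i,k})=a(\tilde z-w_i)$. The third uses convexity, $\varphi_i(w^*)=0$, and $\beta_{i,k}\ge2^{-k}/(2h)$. The last bound holds because $2^{-k}\ge\kappa^{-1/2}\ge7a$.

**The sequence $z_t$.** Put $y=z_{t-1}-w^*$, $p=a(g_t/\gamma+w^*)$, and $q=a(g_{t-1}/\gamma+w^*)$. Then $(1+a)(z_t-w^*)=y-p$ and $(1+a)(\tilde z-w^*)=y-q$. Expanding gives
$$(1+a)\|z_t-w^*\|^2+2\langle p,\tilde z-w^*\rangle=\frac{\|y\|^2+\|p-q\|^2-\|q\|^2}{1+a}\le\|y\|^2+\|p-q\|^2.\tag{5}$$

**Summation.** Let $\Psi_t=E[\frac\gamma2\|z_t-w^*\|^2+\sum_iP_{i,t}]$. Add $\gamma/2$ times (5) to the sum of (4) over $i$. The inner products cancel in expectation, because $\sum_i\nabla\varphi_i(w_i)=G_t+\gamma w^*$. By (3) and $a^2\kappa=1/(49h)$,
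$$(1+a)\Psi_t\le\Psi_{t-1}-\frac{\mathcal B_t}{2h}+\frac{8\mathcal B_t+12\mathcal B_{t-1}}{49h}.$$

Multiply by $(1+a)^{t-1}$ and sum over $t$. Since $8+12(1+a)<49/2$, we obtain
$$(1+a)^R\Psi_R\le\Psi_0=F(0)-F^*.$$
Smoothness gives $E[F(z_R)]-F^*\le(\kappa+1)\Psi_R$, which proves accuracy. Assumption 1 gives $(\kappa+1)/\varepsilon\le\varepsilon^{-3}$, which bounds $R$. □

### B. Proof of Lemma 2

Write $u=u(T)$. The event $J_t\ge k(T)$ has probability $2^{-k(T)}\le2u$. Outside this event, $T$ is queried only by calls at levels $k<k(T)$.

Each such level runs with probability $2^{-k}$ and makes at most two calls per device. For a fixed device, the corresponding values $k^+$ are distinct and at most $k(T)$. The expected number of these calls with $\xi=1$ is therefore at most
$$\sum_{i\in T}\sum_{k<k(T)}2\cdot2^{-k}\cdot\frac{L_i}L2^{k+k^+}\le4\frac{L(T)}L2^{k(T)}\le4u.$$
Adding the two bounds proves the lemma. □

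*Remark.* Since $\sum_{k\ge k(T)}2^{-k}\le4u$, the set $T$ is queried at no more than $8u$ levels per round in expectation. Each level needs at most three gradients per device. Our bounds thus also hold when the resource $\{i\}$ is charged per gradient.

### C. Proof of Lemma 3

Split the edges into two groups whose device sets $P$ and $Q$ satisfy $L(P),L(Q)\ge L/3$. If some edge holds at least $L/3$, take it alone and use Assumption 2. Otherwise, add edges to one group until it first reaches $L/3$.

**Step 1: A path for each resource.** Fix a resource and drop its index. Put
$$H=\big\lfloor\sqrt{L/L(T)}\big\rfloor\ge\frac1{2u},\qquad\delta=20\sqrt{\gamma/L(T)}\le20.$$
Let $N=\lceil\ln(1/\varepsilon)/(12\delta)\rceil$ if $\varepsilon\le10^{-6}$, and $N=1$ otherwise. In the second case $\kappa\le1/\varepsilon<10^6$. So in both cases
$$N=\Omega\big(u\sqrt\kappa\ln(1/\varepsilon)\big).\tag{6}$$

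Build a long finite path on nodes $1,2,\dots$ by repeating the following pattern:

- $2H$ *delay links* of length $1/H$, owned in turn by $P,Q,\dots,P,Q$;
- one *gate* of length $1$, owned by $T$.

For $v\ge2$, link $v$ joins nodes $v-1$ and $v$. Its length $\ell_v$ and owner $O_v$ satisfy $L(O_v)\ell_v^2\ge L(T)/3$.

Let $p_v$ be the distance from node $1$ to node $v$, and let $\lambda_v$ be the total length of the links at $v$. Define
$$\bar y_v=e^{-\delta p_v},\qquad I_v=\gamma\sum_{v'\ge v}\lambda_{v'}\bar y_{v'},\qquad c_v=\frac{I_v}{\bar y_{v-1}-\bar y_v}\quad(v\ge2),$$
$$f(y)=\frac12\sum_{v\ge2}c_v(y_{v-1}-y_v)^2-I_1y_1+\frac\gamma2\sum_v\lambda_vy_v^2.$$
We count the linear term as link $1$ and as the first gate, also owned by $T$. Gate $j$ then leads to the node at distance $3(j-1)$.

The derivative of $f$ in $y_v$ at $\bar y$ is $-I_v+I_{v+1}+\gamma\lambda_v\bar y_v=0$. Thus $\bar y$ is the minimizer, and the *initial gap* is $f(0)-f(\bar y)=I_1/2$.

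A half-open unit interval contains at most $H$ nodes, and at most one endpoint of a gate. Its nodes therefore have total $\lambda$ at most $3$. Summing a geometric series gives
$$I_v\le3\gamma(1+1/\delta)\,\bar y_v.\tag{7}$$
Since $\bar y_{v-1}-\bar y_v\ge\delta\ell_v\bar y_v$, it follows that
$$c_v\le\frac{3\gamma(1+\delta)}{\delta^2\ell_v}\le\frac{63\,L(T)}{400\,\ell_v}\le0.48\,L(O_v)\ell_v.\tag{8}$$

Suppose $y$ vanishes at every node beyond gate $N$. We claim that
$$f(y)-f(\bar y)\ge3\varepsilon\,\big(f(0)-f(\bar y)\big).\tag{9}$$
If $N=1$, then $y=0$ and the claim is immediate. Otherwise, for a long enough path,
$$f(y)-f(\bar y)\ge\frac\gamma2\sum_{p_v\ge3(N-1)}\lambda_v\bar y_v^2\ge\frac\gamma4\int_{3(N-1)}^\infty e^{-2\delta p}\,dp\ge\frac{\gamma\sqrt\varepsilon}{8\delta}.$$
By (7), this is at least $\sqrt\varepsilon/252\ge3\varepsilon$ times the initial gap.

Finally, define
$$C_r=(s+o+b)+(N-1)\big(b+\min\{s+o,\ oH\}\big).$$
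Both $s$ and $N(b+\min\{s+o,oH\})$ are at most $C_r$. Also, $\min\{s+o,oH\}\ge\frac12(o+\min\{s,oH\})$. By (6), $C:=\sum_rC_r=\Omega(\Phi)$.

Discard resources with $C_r=0$. Rescale the linear term of each remaining path so that its initial gap equals $C_r$. This preserves (8) and (9).

**Step 2: The device losses.** Assign uniformly random orthonormal vectors $e_v\in\mathbb R^d$ to the $V$ nodes of all paths. Substitute $y_v=\langle e_v,w\rangle/\sqrt{\lambda_v}$. Give each device $i\in O_v$ the share $L_i/L(O_v)$ of the term of link $v$, including the linear terms.

The objective is now the sum of the path functions, plus the regularizer on their orthogonal complement. Its initial gap is $C$. By (8), the Hessian form of device $i$ is at most
$$0.48L_i\sum_v\ell_v(y_{v-1}-y_v)^2\le0.96L_i\sum_v\lambda_vy_v^2\le0.96L_i\|w\|^2.$$

Let $\nu(w)=\sqrt{1+\|w\|^2}$, and let $\theta>0$ be small. Replace each quadratic link term $\frac12\langle A,w\rangle^2$ by
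$$\tfrac12\big(|\langle A,w\rangle|-\theta\nu(w)\big)_+^2+\tfrac\theta2\|A\|\,\|w\|^2.\tag{10}$$
This function has a locally Lipschitz gradient. Where $\psi=|\langle A,w\rangle|-\theta\nu$ is positive, its first part has Hessian $\nabla\psi\nabla\psi^\top-\theta\psi\nabla^2\nu$. Moreover, $0\preceq\psi\nabla^2\nu\preceq\|A\|\,\mathrm{Id}$ there. So the Hessian of (10) lies between $0$ and $AA^\top+O(\theta)\mathrm{Id}$ almost everywhere.

For small $\theta$, each $F_i$ is therefore convex and $L_i$-smooth. The objective changes by $O(\theta)(1+\|w\|^2)$. In this step and the following ones, error terms may depend on the paths, but not on $d$.

**Step 3: Unreached nodes stay hidden.** Let $M$ bound the number of queries. We simulate the policy, stopping any edge after $M$ queries. Each path has a common *frontier*, initially $0$, which every edge copies at the start of a round.

When an edge queries device $i$, it advances its copy by one on each path whose next link has $i$ among its owners. The simulated answer omits the first part of (10) for all links beyond the updated copies. At the end of the round, each common frontier becomes the largest of its copies.

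A simulated answer depends only on vectors $e_v$ up to the querying edge's frontiers. Which vectors are exposed next is determined by the coins and the vectors already exposed. Condition on the coins and on the vectors up to an edge's frontiers just before one of its queries $w$. Each remaining $e_v$ is then uniform on a sphere in a subspace of dimension at least $d-V$.

Put $\theta'=\theta/(2\max\|A\|)$. For each such $v$, Markov's inequality gives
$$\Pr\big[|\langle e_v,w\rangle|>\theta'\nu(w)\big]\le\frac1{\theta'^2(d-V)}.$$
The same holds for the output and the final common frontiers. Let $\mathcal G$ be the event that none of these at most $(nM+1)V$ violations occurs. Then $\Pr[\mathcal G]\to1$ as $d\to\infty$.

An omitted link of the queried device has both endpoints beyond the old frontier. On $\mathcal G$, it satisfies $|\langle A,w\rangle|<\theta\nu(w)$, so its omitted part vanishes near $w$. By induction, the real and simulated runs coincide on $\mathcal G$.

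**Step 4: Passing gates is expensive.** A frontier passes a gate only in a round that uses the corresponding resource. It passes at most one delay link per round, because successive delay links have different owners and each edge lies entirely in $P$ or in $Q$.

If successive gates are passed in rounds $t$ and $t'$, then $t'-t\ge2H-1\ge H$. During rounds $t+1,\dots,t'$, the resource is used at least once. It either stays on throughout or is switched on again. These rounds therefore cost at least $b+\min\{s+o,oH\}$.

Passing the first gate costs at least $s+o+b$. The time intervals are disjoint, so passing $N$ gates costs at least $C_r$ in charges to resource $r$ alone.

**Step 5: Most paths must be crossed.** Let $X$ be the sum of $C_r$ over the paths whose $N$-th gate is never passed. On $\mathcal G$, the cost is at least $C-X$.

On $\mathcal G$, the output also has error at least $3\varepsilon X-O(\theta)$. Indeed, outside a fixed ball, strong convexity makes the error exceed $C$. Inside it, setting the hidden coordinates to zero and undoing (10) changes the error by $O(\theta)$, and (9) applies.

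The initial gap is $C+O(\theta)$, so accuracy implies $E[X\mathbf 1_{\mathcal G}]\le C/3+O(\theta/\varepsilon)$. Choosing first $\theta$ small and then $d$ large gives
$$E[\text{cost}]\ge C\Pr[\mathcal G]-E[X\mathbf 1_{\mathcal G}]\ge C/2=\Omega(\Phi).$$

For the second statement, replace $C_r$ by $C_r-s_r$ throughout. Step 4 then holds from any initial state. The extra assumptions give $\delta\le1$ and hence $N\ge2$. Thus $N-1\ge N/2$, and $\sum_r(C_r-s_r)=\Omega(\Phi-\sum_rs_r)$. □

### D. Proof of Theorems 1 and 2

Let $N_r$ be the number of rounds in which Algorithm 1 uses resource $r$. Lemma 2 applies under both choices of levels. Since $u_rR\ge1$, it gives
$$E[N_r]\le1+6u_rR\le7u_rR.$$

Under Algorithm 2, a stretch of $j$ unused rounds costs at most $2\min\{s_r,o_rj\}$, including any restart at its end. There are at most $N_r$ stretches, of total length at most $R$. Resource $r$ therefore costs at most
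$$s_r+(b_r+o_r)N_r+2\min\{s_rN_r,\ o_rR\}.$$
Take expectations, use concavity of the minimum, and apply Lemma 1. This gives $\mathrm{ALG}=O(\sqrt h)\Phi$. Lemma 1 also gives $\mathrm{OPT}\le\mathrm{ALG}$, and Lemma 3 gives $\mathrm{OPT}=\Omega(\Phi)$. The two bounds on $h$ prove Theorem 1.

For Theorem 2, let $\Phi'_e$ be the value of $\Phi-\sum_rs_r$ in epoch $e$. Every epoch begins with a round that uses all resources, so each unused stretch lies within one epoch. The term $s_r$ is then paid separately only once. Our expected total cost is at most
$$\sum_rs_r+O(\sqrt h)\sum_e\Phi'_e.$$

For the lower bound, draw the losses of different epochs independently. Use the first statement of Lemma 3 in the first epoch, and the second statement afterward. Within an epoch, the earlier history acts only as internal randomness of the policy. Every accurate policy therefore has worst-case expected total cost $\Omega(\sum_rs_r+\sum_e\Phi'_e)$. □
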